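\documentclass[leqno]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}
\title{A note on the worst networks for anti-coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note asks how much frustration a connected network can force in Bramoull\'e's anti-coordination game. For all relative payoffs $\pi_A,\pi_B>0$, we show that every connected simple graph with $n$ nodes and $m$ edges has a pure Nash equilibrium of frustration at most $\frac{\pi_A\pi_B}{\pi_A+\pi_B}(m-\frac{n-1}{2})$, and we determine the graphs on which no profile does better. For $\pi_A=\pi_B$ this is the Edwards--Erd\H{o}s bound for MAX-CUT. The inequality follows from a principle valid for any number of actions: an upper bound $\alpha m+\beta(n-1)$ on the minimum frustration of complete graphs holds for all connected graphs. For two actions and integer relative payoffs, deciding whether our bound can be beaten by $k$ is fixed-parameter tractable in $k$ and the maximum degree together.
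\end{abstract}

\section{Introduction}

In the anti-coordination game of Bramoull\'e (2007), the players are the nodes of a graph $G=(N,E)$. All graphs here are simple, with $n$ nodes, $m$ edges and maximum degree $\Delta$. Every player picks an action, $A$ or $B$, and a player using $X$ receives $\pi_{XY}$ from each neighbor using $Y$. Best responses depend only on the relative payoffs $\pi_A=\pi_{AB}-\pi_{BB}$ and $\pi_B=\pi_{BA}-\pi_{AA}$, both assumed positive. The frustration of a profile is
\begin{equation*}
\varphi=\pi_A n_{BB}+\pi_B n_{AA},
\end{equation*}
where $n_{XX}$ counts the edges with $X$ at both ends. A deviating player gains exactly the amount by which she lowers $\varphi$. So the minimum frustration $\varphi^*(G)$ is attained at a pure Nash equilibrium.

For $\pi_A=\pi_B$, computing $\varphi^*(G)$ is the MAX-CUT problem. For $\pi_A\gg\pi_B$, it amounts to finding an independent set that meets as many edges as possible. Cao and Yang (2012) call this the maximum independent cut problem, prove it hard to approximate, and propose the intermediate payoffs for further study. Deligkas et al.\ (2023) classify the complexity of a wider family of such problems. We ask an extremal question: \emph{for given payoffs and density, which connected networks force the most frustration, and how much?}

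Answers are known at the two ends of the payoff range. Edwards (1975) shows that a connected graph has a cut of size at least $m/2+(n-1)/4$. This is the Edwards--Erd\H{o}s bound. Poljak and Turz\'ik (1986) extend it to weighted graphs, and Crowston, Jones and Mnich (2015) prove that exceeding it by $k$ is fixed-parameter tractable; see also Lill, Petrova and Weber (2024). At the other end, Kierstead and Rabern (2017) show that a connected graph has an independent set meeting at least $n-1$ edges, and they characterize equality. For general payoffs, put
\begin{equation*}
\theta=\frac{\pi_B}{\pi_A+\pi_B},\qquad h=\frac{\pi_A\pi_B}{\pi_A+\pi_B}.
\end{equation*}
If the players choose $B$ independently with probability $\theta$, the expected frustration is $hm$. Bollob\'as and Scott (2010) study the same objective as a biased version of MAX-CUT, where the saving over $hm$ that can be guaranteed in terms of $m$ alone has order $\sqrt m$.

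We prove that connectivity guarantees a saving of $h(n-1)/2$ for all payoffs, and we find the cases of equality (Theorem 2). More generally, at every fixed density the worst connected networks are asymptotically \emph{trees of cliques}, that is, connected graphs whose blocks are complete (Theorem 1 and Corollary 1). For integer relative payoffs, the proof also gives a parameterized algorithm on graphs of bounded degree (Theorem 3). To our knowledge these results are new for general unequal payoffs.

Several ingredients are borrowed. Assigning sides greedily along a well-chosen order is a known route to the Edwards--Erd\H{o}s bound (cf.\ Ngoc and Tuza, 1993; Bollob\'as and Scott, 2002). There it suffices that half of the nodes after the first have an odd number of earlier neighbors. To cover all payoffs we have to control the whole distribution of these numbers. We do so with the random growth process of Eden (1961), analyzed by a potential function modeled on the independence bound of Caro (1979) and Wei (1981).

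\section{The results}

The first theorem allows any number of actions. Let action $\ell\in\{1,\dots,r\}$ have a cost $c_\ell>0$. A player using $\ell$ pays $c_\ell$ for each neighbor who also uses $\ell$, and the frustration is $\sum_\ell c_\ell n_{\ell\ell}$. Again a deviation changes the frustration and the deviator's cost by the same amount. With $c_A=\pi_B$ and $c_B=\pi_A$ we recover the frustration and the best responses of Bramoull\'e's game.

\begin{theorem}
Let $G$ be connected, and let $\alpha,\beta$ be real numbers such that
\begin{equation*}
\varphi^*(K_{j+1})\le\alpha\binom{j+1}{2}+\beta j\qquad\text{for }1\le j\le\Delta.
\end{equation*}
Then $G$ has a pure Nash equilibrium of frustration at most $\alpha m+\beta(n-1)$. For a fixed number of actions and rational $c_\ell,\alpha,\beta$, one can be found in deterministic polynomial time.
\end{theorem}

We need two lemmas. Given an order of the nodes, the \emph{back-degree} $d^-_v$ is the number of neighbors that precede $v$. In a \emph{greedy profile}, the players move in this order, and each picks an action that is cheapest against her earlier neighbors. Put $f(0)=0$ and $f(j)=\varphi^*(K_{j+1})-\varphi^*(K_j)$ for $j\ge1$.

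\begin{lemma}
For every order, a greedy profile has frustration at most $\sum_v f(d^-_v)$.
\end{lemma}

\begin{proof}
List the numbers $ic_\ell$, for integers $i\ge0$ and $1\le\ell\le r$, with multiplicity, as $g(0)\le g(1)\le\cdots$. Suppose that a player has $j$ earlier neighbors, of whom $j_\ell$ use action $\ell$. She adds $y=\min_\ell j_\ell c_\ell$ to the frustration. An entry $ic_\ell<y$ has $i<j_\ell$, so at most $j$ entries are smaller than $y$. Thus $y\le g(j)$, and it remains to show $g=f$.

Greedy play gives $\varphi^*(K_{j+1})\le g(0)+\dots+g(j)$. Conversely, a profile of $K_{j+1}$ in which $n_\ell$ players use $\ell$ has frustration $\sum_\ell\sum_{0\le i<n_\ell}ic_\ell$. This is a sum of $j+1$ entries in different positions of the list. So $\varphi^*(K_{j+1})=g(0)+\dots+g(j)$ for all $j$, and $g=f$.\qed
\end{proof}

In particular, if $G$ is a tree of cliques with blocks $K_{j_1+1},\dots,K_{j_s+1}$, then
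\begin{equation}
\varphi^*(G)=\sum_i\varphi^*(K_{j_i+1}),\qquad m=\sum_i\binom{j_i+1}{2},\qquad n-1=\sum_i j_i.\label{blocks}
\end{equation}
In the first equation, ``$\ge$'' holds because the blocks partition the edges. For ``$\le$'', start from one node, attach the blocks one at a time, and apply Lemma 1. The $i$th block contributes the back-degrees $1,\dots,j_i$.

Now assume the hypothesis of Theorem 1 and define
\begin{equation*}
F(j)=\alpha\binom{j+1}{2}+\beta j-\varphi^*(K_{j+1})\qquad(0\le j\le\Delta).
\end{equation*}
Then $F\ge0$, $F(0)=0$, and $F(j)-F(j-1)=\alpha j+\beta-f(j)$. Call an order \emph{connected} if every node except the first one, the \emph{root}, has an earlier neighbor. By Lemma 1, a greedy profile along a connected order satisfies
\begin{equation}
\varphi\le\alpha m+\beta(n-1)-D,\qquad D=\sum_{v\ne\mathrm{root}}\bigl(F(d^-_v)-F(d^-_v-1)\bigr).\label{greedy}
\end{equation}
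So we look for a connected order with $D\ge0$.

We build the order one node at a time. Let $S$ be the set of nodes chosen so far. Its \emph{boundary} $\partial S$ consists of the nodes outside $S$ with a neighbor in $S$. For $v\in\partial S$, let $a_v\ge1$ and $b_v\ge0$ be the numbers of neighbors of $v$ in $S$ and in $\partial S$. Define
\begin{equation*}
P(S)=\sum_{v\in\partial S}\frac{F(a_v-1)}{b_v+1},
\end{equation*}
and for a candidate next node $w\in\partial S$ put
\begin{equation*}
\delta(S,w)=F(a_w)-F(a_w-1)+P(S)-P(S\cup\{w\}).
\end{equation*}
Since $P(\{\mathrm{root}\})=P(N)=0$, the values of $\delta$ along a connected order add up to $D$.

For distinct $v,w\in\partial S$, let $t_{vw}$ be the number of their common neighbors outside $S\cup\partial S$. These are the new boundary neighbors that $v$ acquires if $w$ is chosen. Define the \emph{reward} of $v\in\partial S$ when $w$ is chosen by
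\begin{equation*}
\rho_v(S,w)=
\begin{cases}
F(a_v)&\text{if $w=v$ and $b_v=0$,}\\
0&\text{if $w=v$ and $b_v>0$,}\\
F(a_v)\bigl(\frac1{b_v}-\frac1{b_v+t_{vw}}\bigr)&\text{if $w$ is adjacent to $v$,}\\[2pt]
F(a_v-1)\bigl(\frac1{b_v+1}-\frac1{b_v+1+t_{vw}}\bigr)&\text{otherwise.}
\end{cases}
\end{equation*}
All rewards are nonnegative.

\begin{lemma}
For every nonempty proper subset $S$ of $N$,
\begin{equation*}
\sum_{w\in\partial S}\delta(S,w)=\sum_{w\in\partial S}\sum_{v\in\partial S}\rho_v(S,w)\ge0.
\end{equation*}
\end{lemma}

\begin{proof}
A node that enters the boundary when $w$ is chosen has exactly one chosen neighbor, so its term in $P(S\cup\{w\})$ is zero. Hence the left side splits into contributions of the nodes $v\in\partial S$. Fix $v$, and write $a=a_v$ and $b=b_v$. There are three kinds of $w$.

(i) The choice $w=v$ contributes $F(a)-F(a-1)+\frac{F(a-1)}{b+1}$.

(ii) Suppose $w$ is one of the $b$ boundary neighbors of $v$. Afterwards $v$ has $a+1$ chosen neighbors and $b-1+t_{vw}$ boundary neighbors. The contribution is $\frac{F(a-1)}{b+1}-\frac{F(a)}{b+t_{vw}}$.

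(iii) Any other $w$ leaves $a$ unchanged and raises $b$ by $t_{vw}$. The contribution is $\rho_v(S,w)$.

In the total of (i) and (ii) the terms with $F(a-1)$ cancel, leaving
\begin{equation*}
F(a)\Bigl(1-\sum_{w\in\partial S,\;vw\in E}\frac1{b+t_{vw}}\Bigr).
\end{equation*}
If $b=0$, this is $\rho_v(S,v)$. If $b>0$, it is the sum of $\rho_v(S,w)$ over the boundary neighbors $w$ of $v$.\qed
\end{proof}

\begin{proof}[of Theorem 1]
Start from any root. While $S\ne N$ the boundary is nonempty, and by Lemma 2 we can choose $w\in\partial S$ with $\delta(S,w)\ge0$. The resulting order has $D\ge0$, so by (\ref{greedy}) its greedy profile meets the bound. Improving moves lower the frustration and lead to an equilibrium. Since the frustration takes at most $(m+1)^r$ values, there are at most that many moves. The values of $F$ are computed from the list in Lemma 1, so all steps take polynomial time.\qed
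\end{proof}

Theorem 1 determines the asymptotic worst case at every density. Consider the points $p_j=\bigl(\frac{j+1}2,\frac{\varphi^*(K_{j+1})}{j}\bigr)$, $j\ge1$. For $x\ge1$, let $U(x)$ be the supremum of all $y$ such that $(x,y)$ is a convex combination of finitely many $p_j$.

\begin{corollary}
Every connected graph with $n\ge2$ satisfies $\varphi^*(G)\le(n-1)\,U\bigl(\frac m{n-1}\bigr)$. For every $x\ge1$ there is a sequence of trees of cliques with $n\to\infty$, $\frac m{n-1}\to x$ and $\frac{\varphi^*}{n-1}\to U(x)$.
\end{corollary}

\begin{proof}
The number $m/(n-1)$ lies between the abscissas $1$ and $n/2$ of $p_1$ and $p_{n-1}$. Take a line $y=\alpha x+\beta$ that supports the convex hull of $p_1,\dots,p_{n-1}$ from above at this abscissa. Theorem 1 applies to $\alpha,\beta$ and gives the inequality.

Given a convex combination $\sum_j\lambda_jp_j$, glue $\lfloor\lambda_jL/j\rfloor$ copies of $K_{j+1}$, for each $j$, at one common node. By (\ref{blocks}), the point $\bigl(\frac m{n-1},\frac{\varphi^*}{n-1}\bigr)$ tends to $\sum_j\lambda_jp_j$ as $L\to\infty$. Applying this to combinations that approach $(x,U(x))$ gives the sequence.\qed
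\end{proof}

We return to two actions, where the complete graphs can be solved in closed form.

\begin{theorem}
For all $\pi_A,\pi_B>0$ and every connected graph $G$ with $n\ge2$,
\begin{equation}
\varphi^*(G)\le\frac{\pi_A\pi_B}{\pi_A+\pi_B}\Bigl(m-\frac{n-1}2\Bigr).\label{main}
\end{equation}
Equality holds if and only if every block of $G$ is a complete graph $K_{j+1}$ with $\theta j$ an integer, where $j$ may depend on the block. For rational payoffs, a pure Nash equilibrium meeting the bound can be found in deterministic polynomial time.
\end{theorem}

The case of equality needs one more lemma, which uses the rewards that we have so far discarded. It says that a graph close to the bound is close to a tree-like graph.

\begin{lemma}
In the setting of Theorem 1, suppose that $n\ge2$ and that $F(j-1)+F(j)>0$ for $1\le j\le\Delta$. Let $\gamma$ be the least positive number among $F(1),\dots,F(\Delta)$, and let $\sigma=\alpha m+\beta(n-1)-\varphi^*(G)$. For every choice of a root, there are a rooted spanning tree $T$ of $G$ and a set $X$ of at most $4\Delta^4\sigma/\gamma$ nodes such that every edge of $G-X$ belongs to $T$ or joins two children of the same node.
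\end{lemma}

\begin{proof}
Grow a connected order from the root, choosing each node uniformly at random from the current boundary. By Lemma 2, the expected sum of all rewards received during the process equals the expectation of $D$. By (\ref{greedy}), $D\le\sigma$ for every order.

Let the parent of a node in $T$ be its earliest neighbor. Put $v$ into $X$ if, at some step with $v\in\partial S$, a node $w\ne v$ with $t_{vw}>0$ is chosen. We first check the edges. Those at the root belong to $T$. If the two ends of another edge enter the boundary at the same step, they have the same parent. Otherwise call the ends $v$ and $x$, where $v$ enters first. When $x$ enters, either $v$ is the node being chosen, and $vx\in T$, or $v$ stays on the boundary, and $v\in X$. So $T$ and $X$ always have the required property, and it suffices to bound the expectation of $|X|$.

Call $v$ \emph{exposed} at $S$ if $v\in\partial S$ and $t_{vw}>0$ for some $w\in\partial S\setminus\{v\}$. Every node of $X$ is exposed at some time. Fix $v$, and condition on a history that ends at the first set $S$ at which $v$ is exposed. We claim that the expected future reward of $v$ is at least $\gamma/(4\Delta^4)$. Summing over $v$ then gives $\mathbb E|X|\le4\Delta^4\sigma/\gamma$, which proves the lemma.

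Fix $w\in\partial S\setminus\{v\}$ and a common neighbor $x\notin S\cup\partial S$ of $v$ and $w$. Let $a$ and $b$ be the values of $a_v$ and $b_v$ at $S$. We make three observations.

(a) If $w$ is adjacent to $v$, then $a=1$. Indeed, if $a\ge2$, then $v$ was already on the boundary one step earlier. If $w$ was there too, $v$ was exposed through $w$ and $x$. If not, $w$ was a common neighbor of $v$ and the last chosen node, neither chosen nor on the boundary. Again $v$ was exposed, contrary to the choice of $S$.

(b) At any time, if a set $M$ contains a boundary node $u$, then $u$ is the next node of $M$ to be chosen with probability at least $1/|M|$. This is because $u$ stays on the boundary until it is chosen, and at each step no node is more likely than $u$.

(c) We always have $b_v+1+t_{vu}\le\Delta$, since $v$ has a chosen neighbor. So if $t_{vu}>0$, the difference of fractions in $\rho_v$ is at least $1/\Delta^2$.

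Let $M$ be the set of nodes adjacent to $v$ or to $x$. It contains $v$ and $w$, and $|M|\le2\Delta$. Until a node of $M$ is chosen, $v$ stays on the boundary, $a_v$ does not change, and $x$ does not enter the boundary. We distinguish three cases.

(i) $w$ is adjacent to $v$, or $F(a-1)>0$. With probability at least $1/(2\Delta)$, the next node chosen from $M$ is $w$, and then $t_{vw}>0$ at that step. If $w$ is adjacent to $v$, the factor in the reward is $F(1)$ by (a), and $F(1)=F(0)+F(1)>0$. Otherwise the factor is $F(a-1)>0$. In both cases $v$ receives at least $\gamma/\Delta^2$.

(ii) $w$ is not adjacent to $v$, $F(a-1)=0$, and $b>0$. Now $F(a)\ge\gamma$. Let $u$ be a boundary neighbor of $v$. With probability at least $1/(4\Delta^2)$, the next two nodes chosen from $M$ are $u$ and then $w$. If $u$ is adjacent to $x$, then $v$ receives at least $F(a)/\Delta^2$ when $u$ is chosen. If not, then $a_v=a+1$ and $t_{vw}>0$ when $w$ is chosen, and $v$ receives at least $F(a)/\Delta^2$ at that step.

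(iii) $F(a-1)=0$ and $b=0$. At most $\Delta^2+1$ nodes lie within distance two of $v$. With probability at least $1/(\Delta^2+1)$, the next of them to be chosen is $v$ itself. Then $a_v$ and $b_v$ have not changed, and $v$ receives $F(a)\ge\gamma$.

In each case the expected reward is at least $\gamma/(4\Delta^4)$, as claimed.\qed
\end{proof}

\begin{proof}[of Theorem 2]
If $i$ players of $K_{j+1}$ use $B$, expanding both sides shows that the frustration is
\begin{equation*}
\pi_A\binom i2+\pi_B\binom{j+1-i}2=\frac{hj^2}2+\frac{\pi_A+\pi_B}2\,(i-\theta j)(i-1-\theta j).
\end{equation*}
It is smallest at $i=\lfloor\theta j\rfloor+1$. Take $\alpha=h$ and $\beta=-h/2$, so that $\alpha\binom{j+1}2+\beta j=hj^2/2$. With braces denoting the fractional part, we get
\begin{equation}
F(j)=\frac{\pi_A+\pi_B}2\,\{\theta j\}\bigl(1-\{\theta j\}\bigr)\ge0.\label{F}
\end{equation}
Theorem 1 now gives (\ref{main}) and the algorithm.

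For a tree of cliques, (\ref{blocks}) shows that the two sides of (\ref{main}) differ by $\sum_iF(j_i)$. This vanishes exactly when every $\theta j_i$ is an integer. It remains to prove that equality forces all blocks to be complete.

Since $0<\theta<1$, the function (\ref{F}) has no two consecutive zeros. Apply Lemma 3 with $\sigma=0$ and an arbitrary root $u$. Then $X=\emptyset$. Any node $x\ne u$ not adjacent to $u$ is a proper descendant of some child $v$ of $u$. Every edge joins a parent and a child, or two siblings, so $v$ separates $x$ from $u$. Hence $u$ shares no block with a node that is not adjacent to it. As $u$ was arbitrary, every block is complete.\qed
\end{proof}

When $\pi_A/\pi_B$ is irrational, (\ref{main}) is strict. Its coefficients are still best possible, since by (\ref{F}) every complete graph comes within $(\pi_A+\pi_B)/8$ of the bound.

Theorem 1 also contains the inequality of Kierstead and Rabern. A single $B$ player gives $\varphi^*(K_{j+1})\le\pi_B\binom j2$, so $\varphi^*(G)\le\pi_B(m-n+1)$ for every connected $G$. For $\pi_A>m\pi_B$, this says that some independent set meets at least $n-1$ edges. If $\pi_A/\pi_B$ is an integer, these two inequalities describe the whole curve of Corollary 1:
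\begin{equation*}
U(x)=\min\{\pi_B(x-1),\;h(x-1/2)\}.
\end{equation*}
Indeed, all $p_j$ lie on or below both lines. The first line passes through $p_1$ and $p_{1/\theta}$, and the second through $p_j$ for all multiples $j$ of $1/\theta$.

Since (\ref{main}) can always be met, the natural computational problem is to improve on it.

\noindent\rule{\linewidth}{0.4pt}
\begin{center}The frustration below guarantee problem\end{center}

{\bf Input.} A connected graph $G$, and positive integers $\pi_A$, $\pi_B$ and $k$.

{\bf Question.} Is there a pure Nash equilibrium of frustration at most $h(m-\frac{n-1}2)-k$?

\noindent\rule{\linewidth}{0.4pt}

\begin{theorem}
Let $\pi_A,\pi_B$ be positive integers, let $G$ be connected, and put $\sigma=h(m-\frac{n-1}2)-\varphi^*(G)$. Then $G$ has treewidth at most $\Delta+16\Delta^4\sigma$. Consequently, the frustration below guarantee problem can be solved in time $2^{O(\Delta^4k)}$ times a polynomial in the input size.
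\end{theorem}

\begin{proof}
Assume $n\ge2$, and write $q=\pi_A+\pi_B\ge2$. By (\ref{F}), every positive value of $F$ equals $i(q-i)/(2q)$ for an integer $1\le i\le q-1$. So $\gamma\ge1/4$, and Lemma 3 gives $T$ and $X$ with $|X|\le16\Delta^4\sigma$. For each node $u$, form a bag from $u$, its children and $X$, and arrange these bags along $T$. Every edge of $G$ lies in a bag. A node outside $X$ occurs only in its own bag and that of its parent. This is therefore a tree decomposition of width at most $\Delta+|X|$.

Korhonen (2021) gives an algorithm that, for a graph and an integer $\tau$, takes time $2^{O(\tau)}n$ and either returns a tree decomposition of width at most $2\tau+1$ or correctly reports that the treewidth exceeds $\tau$. Run it with $\tau=\Delta+16\Delta^4k$. If the treewidth exceeds $\tau$, then $\sigma>k$ and the answer is yes. Otherwise we compute $\varphi^*(G)$ by the usual dynamic program on the decomposition, with one table entry for each profile of each bag.\qed
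\end{proof}

\section{Concluding remarks}

We have shown that, for all payoffs, linear upper bounds on the minimum frustration of connected networks need only be checked on complete graphs. The reason does not involve the game. Lemma 2 uses only $F\ge0$ and $F(0)=0$. Taking $F$ to be the indicator of one integer $j\ge1$, it says that random growth produces, in expectation, at least as many nodes of back-degree $j$ as of back-degree $j+1$. The expected back-degree counts of a connected graph are thus a nonnegative combination of those of cliques.

Two questions are left open. (i) For $\pi_A=\pi_B$, Crowston, Jones and Mnich (2015) need no degree bound, so Theorem 3 is of interest only for unequal payoffs. We have not been able to remove its dependence on $\Delta$. Is the problem fixed-parameter tractable in $k$ alone? (ii) Our proofs count neighbors and do not cover weighted graphs. Does (\ref{main}) remain true when, as in Poljak and Turz\'ik (1986), $m$ is replaced by the total weight and $n-1$ by the weight of a minimum spanning tree?

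\end{document}
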